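\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\ve{\varepsilon}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Identification of scalar diffusions from signs of increments\\ at a single lag and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
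We show that an ergodic scalar diffusion with a continuous marginal distribution is determined by that distribution and by the probability $\pi(x)$ of an upward move from $x$ over one fixed lag.
Equivalently, the copula of two consecutive observations is determined by its diagonal.
No smoothness, moment, mixing or spectral condition is needed.
If the coefficients are Lipschitz and the diffusion coefficient is known and bounded away from zero, then $\pi$ alone determines the drift.
These theorems have two applications to low frequency data: (1) a Kolmogorov--Smirnov type goodness-of-fit test, based on an unsmoothed empirical process marked by signs, which is asymptotically distribution free and consistent; (2) an estimator of the scale measure, defined by a concave maximization without tuning parameters, which is strongly consistent for every diffusion covered by the first theorem.
The first application answers two questions raised by Tsukuda and Nishiyama.
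\end{abstract}

\section{Introduction and main results}\label{sec:1}

The subject of this paper is what the directions of the moves of a one-dimensional diffusion reveal when the process is sampled at a fixed lag.
We first set up the notation for the two main theorems, and then discuss their background.

Let $X=\{X_t\}_{t\ge0}$ be a regular diffusion without killing on an interval $I\subset\R$, in the sense of \cite{IM}, and let $P_x$ be its law when started from $x$.
Suppose that $X$ is positive recurrent.
We write $\mu$ for its invariant probability measure, $F$ for the distribution function of $\mu$, and $P$ for the stationary law.
The scale measure $s$, defined on the interior $I^\circ$ of $I$, is normalized so that the generator is $\frac{d}{d\mu}\frac{d}{ds}$.
The main example is the solution of
\begin{equation}\label{SDE}
dX_t=S(X_t)\,dt+\sigma(X_t)\,dW_t ,
\end{equation}
where $W$ is a standard Wiener process.
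In this case $\mu$ and $s$ have densities given by
\begin{equation}\label{dens}
\mu'(x)\propto\frac{1}{\sigma(x)^2}\exp\left(\int_0^x\frac{2S(z)}{\sigma(z)^2}\,dz\right),
\qquad \mu'(x)s'(x)=\frac{2}{\sigma(x)^2}.
\end{equation}

Fix a lag $\Delta>0$, which need not be small, and put
\[
\pi(x)=P_x(X_\Delta>x),\qquad c(x)=P(X_0\le x<X_\Delta).
\]
We call $c$ the crossing function.
Under $P$ the pair $(X_0,X_\Delta)$ is exchangeable, so if $F$ is continuous then
\[
c(x)=E\left[1_{(-\infty,x]}(X_0)\sgn(X_\Delta-X_0)\right]=\int_{-\infty}^x(2\pi-1)\,d\mu .
\]
Thus $c$ is the mean of the empirical process marked by the signs of the increments,
\[
x\leadsto\frac1n\sum_{i=1}^n1_{(-\infty,x]}(X_{(i-1)\Delta})\sgn(X_{i\Delta}-X_{(i-1)\Delta}).
\]

We begin with the case where nothing about the diffusion is known.

\begin{ass}\label{A1}
The diffusion $X$ is positive recurrent and $F$ is continuous.
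\end{ass}

Our first main result, proved in Section \ref{sec:2}, says that the means of the empirical distribution function and of the sign-marked empirical process determine the whole model.

\begin{thm}\label{T1}
Consider two diffusions satisfying Assumption \ref{A1}, indexed by $0$ and $1$, and fix $\Delta>0$.
If $F_0=F_1$ and $c_0=c_1$, then $s_0=s_1$ and the two stationary processes have the same law.
\end{thm}

\begin{rem}
The distribution functions of $X_0\wedge X_\Delta$ and $X_0\vee X_\Delta$ are $F+c$ and $F-c$.
Hence these two univariate laws determine both $S$ and $\sigma$ in \eqref{SDE}.
Applied to $F(X_t)$, the theorem says that among diffusions the copula of $(X_0,X_\Delta)$ is determined by its diagonal.
See \cite{BST} and \cite{BHK} for copulas of diffusions.
\end{rem}

\begin{rem}
A reversible process is determined by its entire transition operator at one lag \citep{HS}.
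For scalar diffusions, \cite{HST} showed that the invariant density and one nontrivial eigenpair of this operator suffice, and the estimators of \cite{GHR} and \cite{Ch} rest on that fact.
Under Assumption \ref{A1} there may be no such eigenpair and no spectral gap.
Moreover, $c$ is linear in the law of $(X_0,X_\Delta)$ and is estimated by counting, whereas an eigenfunction has to be extracted from an estimate of the operator.
\end{rem}

We now turn to the model \eqref{SDE} with a known $\sigma$, which is the usual setting for testing a drift.
Here the invariant law can be dropped from the data.

\begin{ass}\label{A2}
The functions $S$ and $\sigma$ are Lipschitz continuous on $\R$, $\inf_x\sigma(x)>0$, and the function defining $\mu'$ in \eqref{dens} is integrable.
\end{ass}

This implies Assumption \ref{A1}.
Indeed, $\mu(A)s(A)\ge2(\int_Adx/\sigma)^2=\infty$ for every half-line $A$, so $X$ is recurrent.
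Our second main result is proved in Section \ref{sec:3}.

\begin{thm}\label{T2}
Let $(S_0,\sigma)$ and $(S_1,\sigma)$ satisfy Assumption \ref{A2}, and fix $\Delta>0$.
If $\pi_0=\pi_1$ almost everywhere, then $S_0=S_1$.
\end{thm}

\begin{rem}
The two proofs follow one plan.
The difference of two transition laws is written as the potential, for a positive semidefinite kernel on the plane, of a signed measure carried by the diagonal.
The hypothesis says that this potential vanishes on the diagonal.
Formally the measure then has zero energy, so the potential vanishes everywhere.
The energy integral need not converge, and most of the work goes into bounds which allow us to cut it off.

The closest earlier idea known to us is the theorem of \cite{Me} that the density of a quantum system in thermal equilibrium determines the external potential, whose proof uses the convexity of a trace functional.
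We also use the classical duality which exchanges scale and speed \citep{Si,KW}.
If the lag is replaced by an independent exponential time, the analogue of Theorem \ref{T1} follows from the known formula \eqref{DH}.
We know of no such formula for a fixed lag.
\end{rem}

Our motivation comes from goodness-of-fit tests based on marked empirical processes, an approach developed for time series by \cite{KS}.
For diffusions, asymptotically distribution free tests of this kind were given by \cite{NN} for continuous observation, and by \cite{MNN} and \cite{TN} for high frequency data.
Remark 4.2 of \cite{TN} raises two questions.
One is whether distribution free results can be had from low frequency data.
The other is whether the unsmoothed process converges in $\ell^\infty(\R)$, as a Kolmogorov--Smirnov type test requires.

Section \ref{sec:4} answers both.
At a fixed lag, exactly centered marks still lead to a Brownian limit, but the test sees only one conditional moment, and it is consistent only if that moment determines the drift.
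Theorem \ref{T2} shows that the sign of the increment has this property.
In Section \ref{sec:5}, the proof of Theorem \ref{T1} leads to an estimator which is consistent under Assumption \ref{A1} alone.

\begin{rem}
Tests at a fixed lag can also be built from the entire transition law, through the probability integral transform \citep{Bai,HL} or the bootstrap \citep{NP}.
Our test needs only one function of one variable, with binary marks and no smoothing.
\end{rem}

\begin{rem}
We do not decide whether the conditional mean $x\mapsto E_x[X_\Delta]$ determines $S$; see \cite{CR} and \cite{CZZ} for related inverse problems.
Composite hypotheses, and rates of convergence for the estimator of Section \ref{sec:5}, are not treated.
\end{rem}

\section{Proof of Theorem \ref{T1}}\label{sec:2}

Let $H=H^1_0(0,1)$ with the inner product $\langle f,h\rangle=\int_0^1f'h'\,dx$.
The function $\Gamma_x(y)=x\wedge y-xy$ satisfies $\langle f,\Gamma_x\rangle=f(x)$ for $f\in H$.
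Let $\nu$ be a nonnegative Radon measure on $(0,1)$, possibly infinite and possibly with atoms and gaps.
The form $f\mapsto\int f^2d\nu$ is densely defined on $H$, and closed by Fatou's lemma.
Let $G$ be the nonnegative self-adjoint operator on $H$ associated with it.
For $\alpha,t>0$ and $x,y\in(0,1)$ define
\begin{gather*}
g_\alpha(x,y)=\langle\Gamma_x,(1+\alpha G)^{-1}\Gamma_y\rangle,\qquad
q_t(x,y)=\langle\Gamma_x,G^{-1}e^{-t/G}\Gamma_y\rangle,\\
N_t(x,y)=\langle\Gamma_x,(1-e^{-t/G})\Gamma_y\rangle,\qquad c_\nu(x)=N_\Delta(x,x),
\end{gather*}
where $e^{-t/\gamma}$ and $\gamma^{-1}e^{-t/\gamma}$ are read as $0$ at $\gamma=0$.
The theorem is a consequence of two lemmas.

\begin{lem}\label{Lrep}
Under Assumption \ref{A1}, let $U_t=F(X_t)$ and let $\nu$ be the image of $s$ under $F$.
Then $\nu$ has full support and no atoms, and
\[
P(U_0\le x\wedge y,\ U_t>x\vee y)=N_t(x,y)\qquad(t>0,\ x,y\in(0,1)).
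\]
In particular, $c=c_\nu\circ F$ on $I^\circ$.
\end{lem}

\begin{lem}\label{Luniq}
Let $\nu_0$ and $\nu_1$ be Radon measures on $(0,1)$, and let $\nu_0$ have full support.
If $c_{\nu_1}\le c_{\nu_0}$ on $(0,1)$, with equality on $\supp\nu_1$, then $\nu_0=\nu_1$.
\end{lem}

Under the hypotheses of Theorem \ref{T1}, these lemmas give $\nu_0=\nu_1$, and hence $s_0=s_1$.
By Lemma \ref{Lrep} the laws of $(X_0,X_t)$ then agree for every $t$, and the Markov property finishes the argument.
The one-sided form of Lemma \ref{Luniq} will be needed in Section \ref{sec:5}.

\subsection{Two technical lemmas}

\begin{lem}\label{Lstr}
(i) The function $g_\alpha(x,\cdot)$ is the only continuous function $w$ on $[0,1]$ with $w(0)=w(1)=0$ which solves $-w''+\alpha w\nu=\delta_x$ on $(0,1)$ in the sense of distributions.
It is nonnegative, and $\alpha\int g_\alpha(x,y)\nu(dy)\le1$.
The functions $g_\alpha(x,\cdot)$ and $x\mapsto g_\alpha(x,x)$ are $1$-Lipschitz, and
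\begin{equation}\label{DH}
g_\alpha(x,y)=\sqrt{g_\alpha(x,x)g_\alpha(y,y)}\,\exp\left(-\frac12\left|\int_x^y\frac{dz}{g_\alpha(z,z)}\right|\right).
\end{equation}

(ii) The measure $N(dt;x,y)=N_{0+}(x,y)\delta_0(dt)+q_t(x,y)\,dt$ on $[0,\infty)$ is nonnegative.
Its distribution function is $N_t(x,y)$ and its Laplace transform is $g_\alpha(x,y)$.
The kernels $N_{0+}$ and $q_t$ are positive semidefinite, and $N_{0+}=0$ if $\nu$ has full support.

(iii) With $g=g_{1/\Delta}$, we have
\begin{gather*}
0<g(x,x)\le c_\nu(x)\le2g(x,x),\qquad |c_\nu(x)-c_\nu(y)|\le|x-y|^{1/2},\\
N_\Delta(x,y)\le e\,g(x,y),\qquad q_t(x,y)\le\Delta^{-1}\sqrt{c_\nu(x)c_\nu(y)}\quad(t\ge\Delta/2).
\end{gather*}

(iv) If $\nu_n\to\nu$ vaguely on $(0,1)$, then the corresponding $N_t(x,y)$ converge for every $t>0$, and $c_{\nu_n}\to c_\nu$ uniformly.
\end{lem}

\begin{proof}
(i) These facts are classical; for \eqref{DH} see \cite{DH}.
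The function $w=(1+\alpha G)^{-1}\Gamma_x=g_\alpha(x,\cdot)$ satisfies $\langle w,f\rangle+\alpha\int wf\,d\nu=f(x)$ for $f\in C_c^\infty(0,1)$, which is the stated equation.
On a maximal interval where $w<0$ it would be concave with zero boundary values, which is impossible.
The same argument for the difference of two solutions gives uniqueness.

It follows that $w$ is convex and nondecreasing on $[0,x]$, and convex and nonincreasing on $[x,1]$.
Since $w'(x-)-w'(x+)\le1$, it is $1$-Lipschitz.
Also $\alpha\int w\,d\nu=1+w'(1-)-w'(0+)\le1$.
The two pieces of $w$ extend to positive solutions $\psi_-$ and $\psi_+$ of $\psi''=\alpha\psi\nu$ on $(0,1)$, with $\psi_-$ increasing, $\psi_+$ decreasing and $\psi_-(0+)=\psi_+(1-)=0$.
Normalize them so that $\psi_-'\psi_+-\psi_-\psi_+'=1$.
By uniqueness, $g_\alpha(x,y)=\psi_-(x\wedge y)\psi_+(x\vee y)$ for all $x,y$.
The remaining claims follow from $|(\psi_-\psi_+)'|\le1$ and $(\log(\psi_-/\psi_+))'=1/(\psi_-\psi_+)$.

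(ii) The kernel $N_{0+}$ is that of the projection on $\ker G$, which is trivial when $\nu$ has full support.
All claims but nonnegativity now follow from the spectral theorem.
On the domain of $G$, the operator $G(1+\alpha G)^{-1}$ acts by $f\mapsto\int g_\alpha(\cdot,z)f(z)\nu(dz)$, so it preserves nonnegativity.
Hence
\[
(-\partial_\alpha)^kg_\alpha(x,y)=k!\,\langle\Gamma_x,\{G(1+\alpha G)^{-1}\}^kg_\alpha(y,\cdot)\rangle\ge0 .
\]
By Bernstein's theorem and the uniqueness of Laplace transforms, $N(dt;x,y)\ge0$.

(iii) Put $\lambda=\Delta/\gamma$.
The spectral theorem and the inequalities
\[
\frac{\lambda}{1+\lambda}\le1-e^{-\lambda}\le\frac{2\lambda}{1+\lambda},\qquad \lambda e^{-\lambda/2}\le1-e^{-\lambda}
\]
give the first bound, and the last one for $x=y$.
The Cauchy--Schwarz inequality extends the last one to $x\neq y$.
The third bound follows from (ii).
For the second, use $c_\nu(x)\le\|\Gamma_x\|^2\le1/4$ and $|\sqrt{c_\nu(x)}-\sqrt{c_\nu(y)}|\le\|\Gamma_x-\Gamma_y\|\le|x-y|^{1/2}$.

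(iv) The functions $g_\alpha(x,\cdot)$ attached to $\nu_n$ are $1$-Lipschitz, and every uniform limit point of them solves the equation in (i) for $\nu$.
So they converge, for each $\alpha>0$.
The continuity theorem for Laplace transforms gives the convergence of $N_t(x,y)$.
The convergence of $c_{\nu_n}$ is uniform by (iii).
\end{proof}

The next lemma is the common core of the two main theorems.
Its proof is the familiar cut-off argument based on the fact that, on a line, the constant $1$ is a limit of compactly supported functions of small energy.

\begin{lem}\label{Lcut}
Let $J$ be an open interval, $\rho:J\to\R$ an increasing homeomorphism, and $A_k=\rho^{-1}([k,k+1))$ for $k\in\Z$.
Let $\K$ be a nonnegative, symmetric, positive semidefinite Borel kernel on $J^2$ which is bounded on compact sets, and write $K(x,y)=\K((x,x),(y,y))$.
Let $\eta$ be a difference of two Radon measures on $J$.
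Assume that
\begin{itemize}
\item[(a)] $\int\K(z,(y,y))\,|\eta|(dy)<\infty$ for every $z\in J^2$;
\item[(b)] $C:=\sup_j\sum_k(1+|j-k|)^2\int_{A_j}\int_{A_k}K\,d|\eta|\,d|\eta|<\infty$;
\item[(c)] for $D(z)=\int\K(z,(y,y))\,\eta(dy)$, the measure $D(x,x)\,\eta(dx)$ is nonpositive.
\end{itemize}
Then $D(z)=0$ for every $z\in J^2$.
\end{lem}

\begin{proof}
We first note that $\iint\K\,d\omega\,d\omega\ge0$ for every finite signed measure $\omega\ne0$ with compact support in $J^2$.
To see this, draw $Y_1,\dots,Y_n$ independently from $|\omega|/|\omega|(J^2)$ and let $\epsilon=d\omega/d|\omega|$.
Then take expectations in $n^{-2}\sum_{i,j}\epsilon(Y_i)\epsilon(Y_j)\K(Y_i,Y_j)\ge0$ and let $n\to\infty$.
Thus the Cauchy--Schwarz inequality holds for such measures.

For a positive integer $R$, let $\chi=(1-|\rho|/R)^+$.
The symmetry of $K$ gives
\begin{align*}
Q_R&:=\iint\chi(x)\chi(y)K(x,y)\,\eta(dx)\eta(dy)\\
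&=\int\chi(x)^2D(x,x)\,\eta(dx)-\frac12\iint(\chi(x)-\chi(y))^2K(x,y)\,\eta(dx)\eta(dy),
\end{align*}
where all integrals converge absolutely by (b).
The first term is nonpositive by (c).
On $A_j\times A_k$ we have $|\chi(x)-\chi(y)|\le(1+|j-k|)/R$, and this difference vanishes unless $j$ or $k$ lies in $\{-R,\dots,R-1\}$.
Therefore $Q_R\le2C/R$, and
\[
\left(\int\K(z,(y,y))\chi(y)\,\eta(dy)\right)^2\le\K(z,z)\,Q_R\le\frac{2C\,\K(z,z)}{R}.
\]
By (a), the left-hand side tends to $D(z)^2$ as $R\to\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{Lrep}}

We recall some standard facts, which will also be used later; see Chapter 4 of \cite{IM} and Chapter II of \cite{BS}.
The diffusion has a positive, symmetric and continuous transition density $p_t(x,y)$ with respect to $\mu$.
Its Laplace transform in $t$ is $r_\alpha(x,y)=u(x\wedge y)v(x\vee y)$, where $u$ and $v$ are positive, $u$ is increasing and $v$ is decreasing.
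Under Assumption \ref{A1} each boundary is natural, entrance or instantaneously reflecting, so that
\begin{equation}\label{uv}
\frac{du}{ds}(x)=\alpha\int_{-\infty}^xu\,d\mu,\qquad-\frac{dv}{ds}(x)=\alpha\int_x^\infty v\,d\mu,\qquad v\frac{du}{ds}-u\frac{dv}{ds}=1 .
\end{equation}
If $\tau_y$ is the hitting time of $y$, then
\begin{equation}\label{hit}
E_x[e^{-\alpha\tau_y}]=r_\alpha(x,y)/r_\alpha(y,y).
\end{equation}

The measures $\mu$ and $s$ have no atoms and charge every open subinterval of $I$.
So $F$ is a homeomorphism from $I^\circ$ onto $(0,1)$, and $\nu$ has full support and no atoms.
Regard $u$ and $v$ as functions on $(0,1)$ through $F$, and put
\[
\psi_-(x)=\sqrt\alpha\int_0^xu(z)\,dz,\qquad\psi_+(x)=\sqrt\alpha\int_x^1v(z)\,dz .
\]
By \eqref{uv}, $\psi_\pm''=\alpha\psi_\pm\nu$ and $\psi_-'\psi_+-\psi_-\psi_+'=1$.
Lemma \ref{Lstr} (i) gives $g_\alpha(x,y)=\psi_-(x)\psi_+(y)$ for $x\le y$.
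For such $x,y$ it follows that
\[
\int_0^\infty e^{-\alpha t}P(U_0\le x,\ U_t>y)\,dt=\int_0^xu\,dz\int_y^1v\,dz=\frac{g_\alpha(x,y)}{\alpha}=\int_0^\infty e^{-\alpha t}N_t(x,y)\,dt .
\]
Both functions of $t$ are continuous on $(0,\infty)$, so they coincide.
\qed

\subsection{Proof of Lemma \ref{Luniq}}

We mark the objects attached to $\nu_i$ by the index $i$, and write $g^i=g^i_{1/\Delta}$ and $\eta=\nu_1-\nu_0$.
For $T>0$ define a kernel on $(0,1)^2$ by
\begin{align}
\K_T((a,b),(x,y))&=\int_{[0,T)}q^0_{T-t}(b,y)\,N^1(dt;a,x)\nonumber\\
&=\int_{[0,T/2]}q^0_{T-t}(b,y)\,N^1(dt;a,x)+\int_0^{T/2}q^1_{T-t}(a,x)\,q^0_t(b,y)\,dt .\label{split}
\end{align}
The second line shows that it is finite and continuous in $T$.
By Lemma \ref{Lstr} (ii) it is nonnegative.
It is also positive semidefinite, being a mixture of tensor products of positive semidefinite kernels.
We shall apply Lemma \ref{Lcut} to $\K_\Delta$ and $\eta$.

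\emph{Step 1: the cells.}
Let $\ell(x)=g^0(x,x)$ and $\rho(x)=8\int_{1/2}^xdz/\ell(z)$.
Since $0<\ell(x)\le x(1-x)$, the map $\rho$ is a homeomorphism from $(0,1)$ onto $\R$.
Since $|\ell'|\le1$, the function $\log\ell$ varies by at most $1/8$ on each cell $A_k$.
Hence
\[
\ell(y)\le2\ell(x),\qquad|y-x|\le\ell(x)/4\qquad(x,y\in A_k).
\]
Suppose that $A_k$ contains a point $x$ of $\supp\nu_i$.
By the hypothesis and Lemma \ref{Lstr} (iii),
\[
g^i(x,x)\ge c_{\nu_i}(x)/2=c_{\nu_0}(x)/2\ge\ell(x)/2 .
\]
As $g^i(x,\cdot)$ is $1$-Lipschitz, $g^i(x,y)\ge\ell(x)/4\ge\ell(y)/8$ for $y\in A_k$.
Since $\int g^i(x,y)\nu_i(dy)\le\Delta$, we obtain
\begin{equation}\label{mass}
\int_{A_k}\ell\,d|\eta|\le16\Delta\qquad(k\in\Z).
\end{equation}

\emph{Step 2: decay of the kernel.}
For $i=0,1$ and all $x$ we have $g^i(x,x)\le c_{\nu_i}(x)\le c_{\nu_0}(x)\le2\ell(x)$.
So \eqref{DH} and Lemma \ref{Lstr} (iii) give
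\[
N^i_\Delta(x,y)\le2e\sqrt{\ell(x)\ell(y)}\,e^{-|\rho(x)-\rho(y)|/32},\qquad q^i_t(x,y)\le\frac2\Delta\sqrt{\ell(x)\ell(y)}\quad(t\ge\Delta/2).
\]
Inserting these bounds in \eqref{split}, we get for $T\in[\Delta,2\Delta]$
\begin{equation}\label{decay}
\K_T((a,b),(x,y))\le\frac{4e}{\Delta}\sqrt{\ell(a)\ell(b)\ell(x)\ell(y)}\left(e^{-|\rho(a)-\rho(x)|/32}+e^{-|\rho(b)-\rho(y)|/32}\right).
\end{equation}
Thus $\K_\Delta$ is bounded, and (a) and (b) of Lemma \ref{Lcut} follow from \eqref{mass} and \eqref{decay}.

\emph{Step 3: the potential.}
Let $w_0=g^0_\alpha(b,\cdot)$ and $w_1=g^1_\alpha(a,\cdot)$.
By Lemma \ref{Lstr} (i),
\[
(w_0w_1'-w_1w_0')'=\alpha w_0w_1\eta-w_0\delta_a+w_1\delta_b .
\]
The right-hand side is a finite signed measure, and $w_0w_1'-w_1w_0'$ tends to zero at $0$ and $1$.
Integration over $(0,1)$ yields
\[
\frac{g^0_\alpha(a,b)-g^1_\alpha(a,b)}{\alpha}=\int g^1_\alpha(a,y)g^0_\alpha(b,y)\,\eta(dy).
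\]
Since $N^0_{0+}=0$, the integrand is the Laplace transform of $T\mapsto\K_T((a,b),(y,y))$.
Consequently
\begin{equation}\label{duh}
N^0_T(a,b)-N^1_T(a,b)=\int\K_T((a,b),(y,y))\,\eta(dy)
\end{equation}
for almost every $T$.
By \eqref{mass}, \eqref{decay} and dominated convergence, both sides are continuous on $[\Delta,2\Delta]$.
So \eqref{duh} holds at $T=\Delta$.

\emph{Step 4: conclusion.}
By \eqref{duh}, $D(x,x)=c_{\nu_0}(x)-c_{\nu_1}(x)$.
This function is nonnegative and vanishes on $\supp\nu_1$, so (c) holds.
Lemma \ref{Lcut} gives $N^0_\Delta=N^1_\Delta$ on $(0,1)^2$.
The $\Gamma_x$ span a dense subspace of $H$, so $e^{-\Delta/G_0}=e^{-\Delta/G_1}$.
As $\gamma\mapsto e^{-\Delta/\gamma}$ is injective on $[0,\infty)$, we get $G_0=G_1$.
Hence $\int f^2d\nu_0=\int f^2d\nu_1$ for all $f\in C_c^\infty(0,1)$, and $\nu_0=\nu_1$.
\qed

\begin{rem}
If $\int x(1-x)\nu_i(dx)<\infty$ for $i=0,1$, then $G_i=\int\Gamma_x\otimes\Gamma_x\,\nu_i(dx)$ is of trace class and no cut-off is needed.
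The function $\gamma\mapsto e^{-\Delta/\gamma}$ is increasing with Lipschitz constant $4/(e^2\Delta)$.
Expanding in the two eigenbases, as in the proof of Klein's inequality \citep{Ca}, gives
\[
\int(c_{\nu_0}-c_{\nu_1})\,d(\nu_1-\nu_0)=\tr\left[(G_1-G_0)(e^{-\Delta/G_1}-e^{-\Delta/G_0})\right]\ge\frac{e^2\Delta}{4}\left\|e^{-\Delta/G_1}-e^{-\Delta/G_0}\right\|_{\rm HS}^2 .
\]
For two diffusions, the last norm is the $L^2$ distance between their copula densities.
\end{rem}

\section{Proof of Theorem \ref{T2}}\label{sec:3}

Let $L\ge1$ be a Lipschitz constant for $S_0$, $S_1$ and $\sigma$.
For $\theta\in[0,1]$ put $S_\theta=(1-\theta)S_0+\theta S_1$.
By \eqref{dens}, $\mu_\theta'$ is proportional to $(\mu_0')^{1-\theta}(\mu_1')^\theta\le\mu_0'+\mu_1'$.
So $(S_\theta,\sigma)$ satisfies Assumption \ref{A2}, and $\mu_\theta'(x)$ and $s_\theta'(x)$ are positive and continuous in $(\theta,x)$.
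We write $P^\theta_x$ for the law of the solution on the path space, and $W$ for the driving Wiener process under that law.
Put
\[
\beta_\theta=\frac{S_\theta}{\sigma},\qquad f=\beta_1-\beta_0,\qquad\rho(x)=\int_0^x\frac{dz}{\sigma(z)},\qquad A_k=\rho^{-1}([k,k+1)).
\]
Then $\rho$ is a homeomorphism of $\R$, and $f$ has at most linear growth.
Almost everywhere we have $|d\beta_\theta/d\rho|=|S_\theta'-\beta_\theta\sigma'|\le L(1+|\beta_\theta|)$, and hence
\begin{equation}\label{beta}
|\beta_\theta(y)-\beta_\theta(x)|\le\left(e^{L|\rho(y)-\rho(x)|}-1\right)(1+|\beta_\theta(x)|).
\end{equation}

In this section $q^\theta_t(x,y)$ means the kernel $q_t$ of Section \ref{sec:2} for the image of $s_\theta$ under $F_\theta$, evaluated at $(F_\theta(x),F_\theta(y))$.
Define
\[
\K_\theta((a,b),(x,y))=\int_0^\Delta p^\theta_t(a,x)\,q^\theta_{\Delta-t}(b,y)\,dt,\qquad K_\theta(x,y)=\K_\theta((x,x),(y,y)).
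\]
We deduce the theorem from three lemmas.

\begin{lem}\label{Lder}
(i) The kernel $\K_\theta$ is nonnegative, symmetric and positive semidefinite.
It is jointly Borel in $\theta$ and its arguments, and bounded on compact sets uniformly in $\theta$.

(ii) For $a,b\in\R$ and every Borel function $h$ of at most linear growth,
\begin{equation}\label{cov}
2\int\K_\theta((a,b),(y,y))\,h(y)\,d\rho(y)=E^\theta_a\left[1_{\{X_\Delta>b\}}\int_0^\Delta h(X_t)\,dW_t\right].
\end{equation}

(iii) For $a,b\in\R$,
\begin{equation}\label{gir}
P^1_a(X_\Delta>b)-P^0_a(X_\Delta>b)=\int_0^1E^\theta_a\left[1_{\{X_\Delta>b\}}\int_0^\Delta f(X_t)\,dW_t\right]d\theta .
\end{equation}
\end{lem}

\begin{lem}\label{Lpi}
There are constants $C,\kappa>0$, depending only on $L$ and $\Delta$, such that for all $\theta$ and $x$
\[
C^{-1}\exp\left(-C\beta_\theta^+(x)^2\right)\le1-\pi_\theta(x)\le C\exp\left(-\kappa\beta_\theta^+(x)^{2/3}\right).
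\]
The same bounds hold for $\pi_\theta(x)$, with the negative part $\beta_\theta^-$ in place of $\beta_\theta^+$.
\end{lem}

\begin{lem}\label{Ltrip}
Let $h_\theta(j,k)=\sup_{x\in A_j}P^\theta_x(X_t\in A_k\text{ for some }t\le\Delta)$.
For every $\alpha>0$,
\[
h_\theta(j,k)\,h_\theta(k,j)\le e^{2\alpha\Delta}(1+2\alpha)^{1-|j-k|}.
\]
\end{lem}

Assume that $\pi_0=\pi_1$ almost everywhere.
We apply Lemma \ref{Lcut} with $J=\R$, $\K=\int_0^1\K_\theta\,d\theta$ and $\eta=2f\,d\rho$.
Condition (a) follows from \eqref{cov} with $h=|f|$, because $\sup_\theta E^\theta_a[\int_0^\Delta f(X_t)^2dt]<\infty$.
By \eqref{cov} and \eqref{gir},
\[
D(a,b)=P^1_a(X_\Delta>b)-P^0_a(X_\Delta>b).
\]
So $D(x,x)=0$ almost everywhere, and (c) holds.

It remains to check (b).
Below, $C$ denotes constants depending only on $L$ and $\Delta$.
Since $\pi_0=\pi_1$, Lemma \ref{Lpi} gives $\beta_1^\pm\le C(1+\beta_0^\pm)^3$ and $\beta_0^\pm\le C(1+\beta_1^\pm)^3$, first almost everywhere and then everywhere by continuity.
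Where $\beta_0\beta_1\le0$, both functions are therefore bounded by $C$ in absolute value.
Where $\beta_0\beta_1>0$, we have $|\beta_\theta|\ge|\beta_0|\wedge|\beta_1|$ and $|f|\le|\beta_0|\vee|\beta_1|$.
In both cases $|f|\le C(1+|\beta_\theta|)^3$ for every $\theta$.
Together with \eqref{beta}, this gives
\[
|f(x)f(y)|\le Ce^{3L|j-k|}(1+|\beta_\theta(x)|)^6\qquad(x\in A_j,\ y\in A_k).
\]
Next take $a=b=x\in A_j$ and $h=1_{A_k}$ in \eqref{cov}.
The right-hand side is a covariance, so the Cauchy--Schwarz inequality and Lemma \ref{Lpi} give
\[
2\int_{A_k}K_\theta(x,y)\,d\rho(y)\le\left\{\pi_\theta(x)(1-\pi_\theta(x))\,\Delta\,h_\theta(j,k)\right\}^{1/2}\le Ce^{-\kappa|\beta_\theta(x)|^{2/3}/2}\,h_\theta(j,k)^{1/2}.
\]
The exponential factor absorbs $(1+|\beta_\theta(x)|)^6$, and $A_j$ has $d\rho$-measure one.
Hence
\[
\int_{A_j}\int_{A_k}K_\theta\,d|\eta|\,d|\eta|\le Ce^{3L|j-k|}\,h_\theta(j,k)^{1/2}.
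\]
The left-hand side is symmetric in $j$ and $k$, so the last factor may be replaced by $\{h_\theta(j,k)h_\theta(k,j)\}^{1/4}$.
Lemma \ref{Ltrip} with $(1+2\alpha)^{1/4}=e^{3L+1}$ now bounds the left-hand side by $Ce^{-|j-k|}$.
Integrating in $\theta$ proves (b).

Lemma \ref{Lcut} gives $D=0$, that is, $p^0_\Delta(x,y)\mu_0'(y)=p^1_\Delta(x,y)\mu_1'(y)$ for all $x,y$.
The densities $p^i_\Delta$ are positive and symmetric, so $\mu_1'/\mu_0'$ is constant.
By \eqref{dens}, $S_0=S_1$.
\qed

\subsection{Proof of Lemma \ref{Lder}}

We omit $\theta$ where it is fixed.
Lemma \ref{Lrep} and exchangeability give
\[
P(U_0\le x,\ U_t\le z)=xz+(e^{-t/G}\Gamma_z)(x).
\]
The derivative of the left-hand side in $x$ is $P(U_t\le z\mid U_0=x)$.
On the right-hand side, $e^{-t/G}\Gamma_z=Gw$ with $w=G^{-1}e^{-t/G}\Gamma_z$, and the definition of $G$ gives $(Gw)''=-w\nu$ in the sense of distributions.
In the original coordinate, this says that $V_b(t,y)=P_y(X_t>b)$ satisfies
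\begin{equation}\label{dual}
\partial_yV_b(t,y)=q_t(b,y)\,s'(y).
\end{equation}

(i) Both $p_t$ and $q_t$ are nonnegative, symmetric and positive semidefinite; for $p_t$ the last property is the Chapman--Kolmogorov equation.
These properties pass to $\K_\theta$.
The probability $P^\theta_y(X_t>b)$ is jointly Borel in $(\theta,t,y,b)$.
Its derivatives in $b$ and $y$ give $p^\theta_t$ and $q^\theta_t$ up to continuous nonzero factors, so these are jointly Borel too.

By the Cauchy--Schwarz inequality, it is enough to prove boundedness on the diagonal.
The functions $p_t(a,a)$ and $q_t(b,b)$ are nonincreasing in $t$, and $\int_0^\Delta q_t(b,b)\,dt=c(b)\le1$.
Chebyshev's integral inequality gives
\[
\K_\theta((a,b),(a,b))\le\frac1\Delta\int_0^\Delta p_t(a,a)\,dt\le\frac e\Delta\,r_{1/\Delta}(a,a).
\]
Let $A=[a-1,a]$.
As $du/ds$ is increasing, $u(a)\le u(y)+s(A)\frac{du}{ds}(a)$ for $y\in A$.
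Average this over $A$ with respect to $\mu$, multiply by $v(a)$, and use \eqref{uv}, which implies $v\,du/ds\le1$.
The result is
\[
r_\alpha(a,a)\le\frac{1}{\alpha\mu(A)}+s(A),
\]
and this bound is continuous in $(\theta,a)$.

(ii) The function $V_b$ is a classical solution of the backward equation on $(0,\infty)\times\R$.
Apply It\^o's formula to the bounded martingale $V_b(\Delta-t,X_t)$ and let $t\uparrow\Delta$.
This gives
\[
1_{\{X_\Delta>b\}}=V_b(\Delta,a)+\int_0^\Delta\sigma(X_t)\,\partial_yV_b(\Delta-t,X_t)\,dW_t .
\]
By the It\^o isometry and \eqref{dual}, the right-hand side of \eqref{cov} equals the absolutely convergent integral
\[
\int_0^\Delta\int p_t(a,y)\,q_{\Delta-t}(b,y)\,h(y)\sigma(y)s'(y)\mu'(y)\,dy\,dt .
\]
By \eqref{dens}, $\sigma s'\mu'\,dy=2\,d\rho$.

(iii) This is the usual likelihood ratio formula.
Let $M=\int_0^\Delta f(X_t)dW_t$ and $\langle M\rangle=\int_0^\Delta f(X_t)^2dt$, computed under $P^0_a$.
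None of the diffusions explodes, so Girsanov's theorem shows that on $[0,\Delta]$ the density of $P^\theta_a$ with respect to $P^0_a$ is $Z_\theta=\exp(\theta M-\theta^2\langle M\rangle/2)$.
We have $Z_1-1=\int_0^1(M-\theta\langle M\rangle)Z_\theta\,d\theta$, and $M-\theta\langle M\rangle$ is the integral $\int_0^\Delta f(X_t)dW_t$ computed under $P^\theta_a$.
Multiply by $1_{\{X_\Delta>b\}}$ and take expectations.
Fubini's theorem applies because $\sup_\theta E^\theta_a[\langle M\rangle]<\infty$.
\qed

\subsection{Proof of Lemma \ref{Lpi}}

Fix $\theta$ and $x$, and write $\beta=\beta_\theta(x)$.
By the It\^o--Tanaka formula, $Y_t=\rho(X_t)-\rho(x)$ satisfies
\[
dY_t=(\beta_\theta-\sigma'/2)(X_t)\,dt+dW_t,\qquad Y_0=0 .
\]
Define $a>0$ by $e^{La}=5/4$.
By \eqref{beta}, while $|Y_t|\le a$ the drift of $Y$ differs from $\beta$ by at most $(1+|\beta|)/4+L/2$.

\emph{Upper bound.}
We may assume that $\beta\ge1+2L$.
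Then the drift is at least $b=\beta/2\ge1$ while $|Y_t|\le a$.
On $\{Y_\Delta\le0\}$ there are two cases.
In the first, $|Y_t|<a$ throughout $[0,\Delta]$, and then $W_\Delta\le-b\Delta$.
In the second, $Y$ crosses $[0,a]$ or $[-a,0]$ downwards.
There are then $t_1<t_2\le\Delta$ with $|Y_t|\le a$ on $[t_1,t_2]$ and $Y_{t_2}-Y_{t_1}=-a$, so that
\[
W_{t_1}-W_{t_2}\ge a+b(t_2-t_1)\ge a^{2/3}b^{1/3}(t_2-t_1)^{1/3}.
\]
In both cases the H\"older seminorm of order $1/3$ of $W$ on $[0,\Delta]$ is at least $(a\wedge\Delta)^{2/3}b^{1/3}$.
By Fernique's theorem this seminorm has a Gaussian tail, which gives the upper bound.

\emph{Lower bound.}
For any $\beta$, the drift is at most $b=2\beta^++1+L$ while $|Y_t|\le a$.
Let $\ve=(a\wedge\Delta)/3$, and consider the event that $|W_t+(b+1)t|\le\ve$ for all $t\le\Delta$.
On this event, $Y_{t_2}-Y_{t_1}\le2\ve-(t_2-t_1)$ whenever $|Y_t|\le a$ on $[t_1,t_2]$.
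So $Y$ cannot cross $[0,a]$ or $[-a,0]$ upwards, and $Y_\Delta<0$ if $Y$ stays in $(-a,a)$.
Hence $Y_\Delta\le0$ on this event.
By the Cameron--Martin formula and symmetry, its probability is at least
\[
e^{-(b+1)^2\Delta/2}\,P\left(\sup_{t\le\Delta}|W_t|\le\ve\right).
\]

Since $P^\theta_x(X_\Delta=x)=0$, the bounds for $\pi_\theta$ follow by considering $-X$.
\qed

\subsection{Proof of Lemma \ref{Ltrip}}

The case $j=k$ is trivial, so let $j<k$.
For $x<y$, \eqref{uv} and the monotonicity of $u$ and $v$ give
\[
\frac{u(y)}{u(x)}\ge1+\alpha\int_x^y\mu([x,z])\,s(dz),\qquad\frac{v(x)}{v(y)}\ge1+\alpha\int_x^y\mu([z,y])\,s(dz).
\]
By \eqref{dens} and the Cauchy--Schwarz inequality, the product of these two ratios is at least
\[
1+\alpha\,\mu([x,y])\,s([x,y])\ge1+2\alpha(\rho(y)-\rho(x))^2 .
\]
Let $x_i=\rho^{-1}(i)$.
By \eqref{hit} and Markov's inequality,
\[
h_\theta(j,k)\le e^{\alpha\Delta}\frac{u(x_{j+1})}{u(x_k)},\qquad h_\theta(k,j)\le e^{\alpha\Delta}\frac{v(x_k)}{v(x_{j+1})}.
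\]
Multiply these bounds, and apply the previous one to each of the $k-j-1$ intervals $[x_i,x_{i+1}]$ with $j<i<k$.
\qed

\section{Application 1: Kolmogorov--Smirnov type goodness-of-fit test at low and high frequency}\label{sec:4}

This section uses Theorem \ref{T2} to test a hypothesized drift without assuming that the sampling interval is small.

\subsection{Problem setting and test procedure}

Let $X$ be the stationary solution of \eqref{SDE}, where $(S,\sigma)$ satisfies Assumption \ref{A2} and $\sigma$ is known.
The data are $X_{t_0},\dots,X_{t_n}$ with $t_i=i\Delta_n$, where
\begin{equation}\label{scheme}
\sup_n\Delta_n<\infty,\qquad n\Delta_n\to\infty .
\end{equation}
This covers a fixed lag, as well as lags which tend to zero arbitrarily slowly.
Given $S_0$ such that $(S_0,\sigma)$ satisfies Assumption \ref{A2}, we test $H_0:S=S_0$ against $H_1:S\ne S_0$.

Let $\pi_0(t,x)=P^0_x(X_t>x)$, which is computed from the null model.
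Put
\begin{align*}
Z_n(x)&=\frac1{\sqrt n}\sum_{i=1}^n1_{(-\infty,x]}(X_{t_{i-1}})\left\{1_{\{X_{t_i}>X_{t_{i-1}}\}}-\pi_0(\Delta_n,X_{t_{i-1}})\right\},\\
V_n&=\frac1n\sum_{i=1}^n\pi_0(\Delta_n,X_{t_{i-1}})\{1-\pi_0(\Delta_n,X_{t_{i-1}})\}.
\end{align*}
We reject $H_0$ for large values of
\[
\mathcal S_n=V_n^{-1/2}\sup_{x\in\R}|Z_n(x)| .
\]
Below, $B$ is a standard Brownian motion.

\begin{thm}\label{Ttest}
Assume \eqref{scheme}.
Under $H_0$, $\mathcal S_n$ converges in distribution to $\sup_{0\le u\le1}|B(u)|$.
Under every $S\neq S_0$ such that $(S,\sigma)$ satisfies Assumption \ref{A2}, $\mathcal S_n\to\infty$ in probability.
\end{thm}

\subsection{Justification of the procedure}

We need a limit theorem in $\ell^\infty(\R)$, which we state for general grids and marks.
Let $X$ be a stationary diffusion satisfying Assumption \ref{A1} and adapted to a filtration $\{\F_t\}$.
For each $n$ let $0=t_0<\dots<t_n=T_n$ be deterministic, and write
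\[
\xi_i=X_{t_{i-1}},\qquad w_i=(t_i-t_{i-1})/T_n .
\]
Let $m_1,\dots,m_n$ be martingale differences for $\{\F_{t_i}\}$.
The dependence on $n$ is suppressed.

\begin{prop}\label{Pconv}
Suppose that $T_n\to\infty$ and that, for some $\delta>0$, the following conditions hold.
\begin{itemize}
\item[(i)] $\max_iw_i\le n^{-\delta}$ for all large $n$.
\item[(ii)] $E[m_i^4|\F_{t_{i-1}}]\le w_i^2\phi(\xi_i)^2$, where $\phi\ge1$ and $\int\phi^{1+\delta}d\mu<\infty$.
\item[(iii)] $\sum_i1_{(-\infty,x]}(\xi_i)E[m_i^2|\F_{t_{i-1}}]$ converges in probability to a constant $\Psi(x)$ for every $x$.
\end{itemize}
Then $M_n(x)=\sum_i1_{(-\infty,x]}(\xi_i)m_i$ converges weakly to $B(\Psi(x))$ in $\ell^\infty(\R)$.
\end{prop}

\begin{proof}
Let $\Phi(A)=\int_A\phi\,d\mu$.
By (ii), $E[m_i^2|\F_{t_{i-1}}]\le w_i\phi(\xi_i)$, so $\Psi\le\Phi(\R)$.
Put $\ve_n=n^{-\delta^2/(2+2\delta)}$.
Markov's inequality gives
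\begin{equation}\label{trunc}
P\left(\max_iw_i\phi(\xi_i)>\ve_n\right)\le\ve_n^{-1-\delta}n^{-\delta^2}\int\phi^{1+\delta}d\mu\to0 .
\end{equation}
Hence $\sum_iE[m_i^4|\F_{t_{i-1}}]\to0$ in probability.
The martingale central limit theorem \citep[Corollary 3.1]{HH} and (iii) give the convergence of the finite-dimensional distributions.

For $k\ge0$, partition $\R$ into $2^k$ intervals of equal $\Phi$-measure, open on the left, so that the partitions are nested.
Call them the cells of level $k$.
By Theorems 1.5.4 and 1.5.6 of \cite{VW}, it remains to show that the largest oscillation of $M_n$ over a cell of level $k_0$ tends to zero in probability, as $n\to\infty$ and then $k_0\to\infty$.

Fix $R>1$, and let $J_n$ be as in Lemma \ref{Ltech} (ii) below.
Say that $i$ is retained if $w_i\ge n^{-3}$, $w_i\phi(\xi_i)\le\ve_n$ and $\xi_i\in J_n$; this event belongs to $\F_{t_{i-1}}$.
The sum of $E|m_i|$ over all $i$ with $w_i<n^{-3}$ is $O(n^{-1/2})$.
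By \eqref{trunc} and Lemma \ref{Ltech} (ii), all other indices are retained outside an event of probability at most $2e/R+o(1)$.
As $R$ is arbitrary, we may keep only the retained terms.

For an interval $A$, let $M_n(A)$ be the sum of the retained $m_i$ with $\xi_i\in A$.
Rosenthal's inequality \citep[Theorem 2.12]{HH}, condition (ii) and Lemma \ref{Ltech} (ii) give
\[
E[M_n(A)^4]\le C\,E\left[\Big(\sum_{i\ \rm retained}w_i\phi(\xi_i)1_A(\xi_i)\Big)^2\right]\le C\left\{\ve_n\Phi(A)+2eR\,\Phi(A)^2\right\}.
\]
Let $\zeta_k$ be the maximum of $|M_n(A)|$ over the cells of level $k$, and let $k_n=\lceil7\log_2n\rceil$.
Summing over the cells, we get $E[\zeta_k^4]\le C_R(\ve_n+2^{-k})$, and so
\begin{equation}\label{chain}
\sum_{k_0<k\le k_n}E[\zeta_k]\le C_R'\left(k_n\ve_n^{1/4}+2^{-k_0/4}\right).
\end{equation}
Retained indices satisfy $w_iw_j\ge n^{-6}$, and $\mu\le\Phi$.
By Lemma \ref{Ltech} (ii), the probability that some cell of level $k_n$ contains $\xi_i$ and $\xi_j$ for two retained indices is therefore at most $eR\,\Phi(\R)^2n^62^{-k_n}$, which tends to zero.

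Outside this event, $|M_n(A)|\le\zeta_{k_n}$ for every subinterval $A$ of a cell of level $k_n$.
An initial segment of a cell of level $k_0$ is a disjoint union of one such subinterval and at most one cell of each level $k_0+1,\dots,k_n$.
So the oscillation over every cell of level $k_0$ is at most $4\sum_{k_0<k\le k_n}\zeta_k$.
Since $k_n\ve_n^{1/4}\to0$, the claim follows from \eqref{chain}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Ttest}]
Passing to subsequences, we may assume that $\Delta_n\to\Delta\in[0,\infty)$.
Put $\pi_0(0,x)=1/2$.
Then $\pi_0(\Delta_n,x)\to\pi_0(\Delta,x)\in(0,1)$ for every $x$.
For $\Delta>0$ this follows from the continuity of the paths and $P_x(X_\Delta=x)=0$.
For $\Delta=0$ it follows from
\begin{equation}\label{small}
t^{-1/2}\{X_t-x-\sigma(x)W_t\}\to0\quad\text{in }L^2(P_x)\text{ as }t\downarrow0 .
\end{equation}

Under $H_0$, Proposition \ref{Pconv} applies to $Z_n$ with $w_i=1/n$ and $\phi=1$.
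Lemma \ref{Ltech} (i) gives condition (iii) with the continuous function
\[
\Psi(x)=\int_{-\infty}^x\pi_0(\Delta,z)\{1-\pi_0(\Delta,z)\}\,\mu_0(dz),
\]
and also gives $V_n\to\Psi(\infty)>0$ in probability.
The first assertion follows by Brownian scaling.

Now let the true drift be $S_1\ne S_0$.
Use the notation of Section \ref{sec:3}, and put
\[
d_n(x)=\Delta_n^{-1/2}\{\pi_1(\Delta_n,x)-\pi_0(\Delta_n,x)\}.
\]
By \eqref{gir}, $|d_n(x)|\le C(1+|x|)$ with $C$ independent of $n$.
We claim that $d_n$ converges pointwise to a function $d$ which is not almost everywhere zero.
If $\Delta>0$, this follows from Theorem \ref{T2}.
If $\Delta=0$, then $t^{-1/2}\int_0^t\{f(X_{t'})-f(x)\}dW_{t'}\to0$ in $L^2(P^\theta_x)$ as $t\downarrow0$.
So \eqref{gir} and \eqref{small} give $d(x)=f(x)E[W_1^+]=f(x)/\sqrt{2\pi}$, and the claim holds again.

Choose $x<y$ with $\int_x^yd\,d\mu_1\ne0$.
The increment $Z_n(y)-Z_n(x)$ is the sum of a martingale with variance at most $1/4$ and of
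\[
\sqrt{n\Delta_n}\cdot\frac1n\sum_{i=1}^n1_{(x,y]}(\xi_i)\,d_n(\xi_i).
\]
By Lemma \ref{Ltech} (i), the last average tends to $\int_x^yd\,d\mu_1$ in probability.
Since $V_n\le1/4$, we conclude that $\mathcal S_n\ge|Z_n(y)-Z_n(x)|\to\infty$ in probability.
\end{proof}

Proposition \ref{Pconv} also applies to the process marked by Euler residuals.
The next corollary is the convergence in $\ell^\infty(\R)$ which \cite{TN} left open, under their moment and sampling conditions.

\begin{cor}
Let $X$ be a stationary solution of \eqref{SDE} satisfying Assumption \ref{A1}, with Lipschitz coefficients and $\int|x|^3\mu(dx)<\infty$.
Let the grid satisfy $T_n\to\infty$ and $n\Delta_n^2\to0$, where $\Delta_n=\max_i(t_i-t_{i-1})$.
Then
\[
x\leadsto T_n^{-1/2}\sum_{i=1}^n1_{(-\infty,x]}(X_{t_{i-1}})\left\{X_{t_i}-X_{t_{i-1}}-S(X_{t_{i-1}})(t_i-t_{i-1})\right\}
\]
converges weakly in $\ell^\infty(\R)$ to $B(\Psi(x))$, where $\Psi(x)=\int_{-\infty}^x\sigma^2d\mu$.
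\end{cor}

\begin{proof}
We use the standard bound $E_x|X_t-x|^p\le C_p\,t^{p/2}(1+|x|)^p$ for $t\le1$.
Let $m_i=T_n^{-1/2}\int_{t_{i-1}}^{t_i}\sigma(X_t)dW_t$.
The uniform distance between the process in the statement and $M_n$ has expectation at most $C(T_n\Delta_n)^{1/2}\le C(n\Delta_n^2)^{1/2}\to0$.
Condition (i) holds with $\delta=1/2$.
By the Burkholder--Davis--Gundy inequality, (ii) holds with $\phi(x)=C(1+|x|)^2$.
Finally,
\[
\left|E[m_i^2|\F_{t_{i-1}}]-w_i\sigma(\xi_i)^2\right|\le Cw_i\Delta_n^{1/2}(1+|\xi_i|)^2,
\]
so (iii) follows from Lemma \ref{Ltech} (i).
\end{proof}

\subsection{A technical lemma}

The following lemma replaces the conditions on transition densities which are usually imposed to obtain tightness, as in \cite{KS}.

\begin{lem}\label{Ltech}
Let $X$ be stationary and satisfy Assumption \ref{A1}, and suppose that $T_n\to\infty$ and $\max_iw_i\to0$.

(i) If $h_n\to h$ in $L^1(\mu)$, then $\sum_iw_ih_n(\xi_i)\to\int h\,d\mu$ in $L^1(P)$.

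(ii) For each $R>1$ there are intervals $J_n$ such that $\limsup_nP(\xi_i\notin J_n\text{ for some }i)\le2e/R$ and, for every Borel function $h\ge0$ vanishing outside $J_n$,
\[
\sum_{i<j}w_iw_jE[h(\xi_i)h(\xi_j)]\le eR\left(\int h\,d\mu\right)^2 .
\]
\end{lem}

\begin{proof}
For $h\in L^2(\mu)$ let $k(t)=E[h(X_0)h(X_t)]$.
By reversibility, $k(t)$ is the squared $L^2(\mu)$ norm of $x\mapsto E_x[h(X_{t/2})]$, so it is nonnegative and nonincreasing.
For $i<j$ this gives
\[
w_i\,k(t_{j-1}-t_{i-1})\le\frac1{T_n}\int_{t_{j-1}-t_i}^{t_{j-1}-t_{i-1}}k(t)\,dt .
\]
Summing over $i$, and then over $j$ with the weights $w_j$, we get
\begin{equation}\label{pairs}
\sum_{i<j}w_iw_jE[h(\xi_i)h(\xi_j)]\le\frac1{T_n}\int_0^{T_n}k(t)\,dt .
\end{equation}

(i) If $h\in L^2(\mu)$ is centered, the right-hand side of \eqref{pairs} tends to zero by the ergodic theorem.
Also $\sum_iw_i^2k(0)\to0$, so $\sum_iw_ih(\xi_i)\to0$ in $L^2(P)$.
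The general case follows by approximation, because $E|\sum_iw_ih(\xi_i)|\le\int|h|\,d\mu$.

(ii) Let $\alpha=1/T_n$.
Integrating \eqref{hit} with respect to $\mu(dx)$ gives
\[
E[e^{-\alpha\tau_y}]=\frac{1}{\alpha r_\alpha(y,y)} .
\]
Fix $x_0\in I^\circ$, and let $J_n$ be the connected component of $x_0$ in the open set $\{y\in I^\circ:\alpha r_\alpha(y,y)<R\}$, or the empty set if $x_0$ is not in this set.
For $y\in[a,b]\subset I^\circ$ we have $\tau_y\le\tau_a\vee\tau_b<\infty$.
So $\alpha r_\alpha(y,y)\to1$ uniformly on $[a,b]$, and therefore $\mu(J_n)\to1$.
If $y\in I^\circ$ is an endpoint of $J_n$, then $\alpha r_\alpha(y,y)=R$ and $P(\tau_y\le T_n)\le e/R$.
This proves the first claim.

For the second, we may assume by monotone convergence that $h$ is bounded.
Since $r_\alpha(x,y)\le r_\alpha(y,y)$, the right-hand side of \eqref{pairs} is at most
\[
e\alpha\iint h(x)h(y)r_\alpha(x,y)\,\mu(dx)\mu(dy)\le eR\left(\int h\,d\mu\right)^2 .\qedhere
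\]
\end{proof}

\section{Application 2: Estimation of a diffusion without tuning parameters}\label{sec:5}

This section turns Theorem \ref{T1} into an estimator for the case where both coefficients are unknown.

\subsection{Problem setting and estimation procedure}

Let $X$ be any stationary diffusion satisfying Assumption \ref{A1}.
We observe $X_0,X_\Delta,\dots,X_{(n-1)\Delta}$ with $\Delta$ fixed.
The law of $X$ is determined by $\mu$ and $s$, and $\mu$ is estimated by the empirical distribution function $F_n$.
The task is to estimate $s$.

Almost surely there are no ties, and we write $X_{(1)}<\dots<X_{(n)}$ for the ordered observations.
For $1\le k\le n-1$, count the crossings of the $k$-th gap:
\[
\hat c_k=\frac1{2n}\,\#\left\{1\le i\le n-1:\ X_{(i-1)\Delta}\wedge X_{i\Delta}\le X_{(k)}<X_{(i-1)\Delta}\vee X_{i\Delta}\right\}.
\]
Every gap is crossed at least once, so $\hat c_k>0$.
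Let $\Sigma_n$ be the positive definite matrix with entries $\Gamma_{j/n}(k/n)$, $1\le j,k\le n-1$, and let
\[
\Lambda(\gamma)=\int_0^\gamma(1-e^{-\Delta/z})\,dz .
\]
For $\mathbf r=(r_1,\dots,r_{n-1})\in[0,\infty)^{n-1}$ define
\[
\mathcal L_n(\mathbf r)=\tr\Lambda\left(\Sigma_n^{1/2}\diag(\mathbf r)\,\Sigma_n^{1/2}\right)-\sum_{k=1}^{n-1}r_k\hat c_k .
\]
Our estimator is
\[
\hat s_n=\sum_{k=1}^{n-1}\hat r_k\,\delta_{X_{(k)}},\qquad\text{where }\hat{\mathbf r}\text{ maximizes }\mathcal L_n .
\]
The vector $\hat{\mathbf r}$ depends on the data only through their ranks.

\begin{thm}\label{Test}
The function $\mathcal L_n$ is strictly concave and has a unique maximizer.
Under Assumption \ref{A1}, almost surely $\hat s_n((x,y])\to s((x,y])$, uniformly for $x<y$ in any compact subset of $I^\circ$.
\end{thm}

\begin{rem}
The estimators of \cite{GHR} attain minimax rates for $S$ and $\sigma$.
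They are analysed for reflected diffusions on a compact interval with smooth coefficients, and they need a choice of resolution level.
Theorem \ref{Test} gives no rate, and it concerns $s$ rather than its derivatives.
On the other hand, it allows an unbounded state space, a singular scale measure and arbitrarily slow mixing, and nothing has to be chosen.
\end{rem}

\subsection{Justification of the procedure}

The function $\Lambda$ is strictly concave and continuously differentiable on $[0,\infty)$.
So $\tr\Lambda(\cdot)$ is strictly concave on positive semidefinite matrices, with gradient $\Lambda'(\cdot)$; see Section 2 of \cite{Ca}.
The map $\mathbf r\mapsto\Sigma_n^{1/2}\diag(\mathbf r)\Sigma_n^{1/2}$ is linear and injective, and hence $\mathcal L_n$ is strictly concave.
Since $\Lambda(\gamma)=o(\gamma)$ as $\gamma\to\infty$ and every $\hat c_k$ is positive, $\mathcal L_n(\mathbf r)\to-\infty$ as $|\mathbf r|\to\infty$.
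Thus there is a unique maximizer.

The operator of Section \ref{sec:2} for the measure $\nu_{\mathbf r}=\sum_kr_k\delta_{k/n}$ is $G=\sum_kr_k\,\Gamma_{k/n}\otimes\Gamma_{k/n}$.
The isometry which sends $\Gamma_{k/n}$ to the $k$-th column of $\Sigma_n^{1/2}$ carries $G$, restricted to the span of these functions, to $\Sigma_n^{1/2}\diag(\mathbf r)\Sigma_n^{1/2}$.
Therefore
\[
\frac{\partial\mathcal L_n}{\partial r_k}=\langle\Gamma_{k/n},\Lambda'(G)\Gamma_{k/n}\rangle-\hat c_k=c_{\nu_{\mathbf r}}(k/n)-\hat c_k .
\]
With $\hat\nu_n=\nu_{\hat{\mathbf r}}$, the first order conditions at the maximum read
\begin{equation}\label{KKT}
c_{\hat\nu_n}(k/n)\le\hat c_k\quad\text{for all }k,\qquad\text{with equality if }\hat r_k>0 .
\end{equation}

Let $\nu$ be the image of $s$ under $F$.
The sampled chain is ergodic because $p_\Delta>0$.
Apply the Glivenko--Cantelli theorem for stationary ergodic sequences to the observations, and to the minima and maxima of consecutive observations.
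It shows that, almost surely, $\sup_x|F_n(x)-F(x)|\to0$ and $\max_k|\hat c_k-c(X_{(k)})|\to0$.
Fix such a sample point.
By Lemmas \ref{Lrep} and \ref{Lstr} (iii), $\max_k|\hat c_k-c_\nu(k/n)|\to0$.
Combining this with \eqref{KKT} and Lemma \ref{Lstr} (iii), we find $\ve_n\to0$ such that
\begin{equation}\label{approx}
c_{\hat\nu_n}\le c_\nu+\ve_n\ \text{ on }(0,1),\qquad c_{\hat\nu_n}\ge c_\nu-\ve_n\ \text{ on }\supp\hat\nu_n .
\end{equation}

Next we show that the measures $\hat\nu_n$ are locally bounded.
Let $[a,b]\subset(0,1)$ and $\kappa=\frac12\min_{[a,b]}c_\nu>0$.
For large $n$ and $x\in[a,b]\cap\supp\hat\nu_n$, \eqref{approx} gives $c_{\hat\nu_n}(x)\ge\kappa$.
By Lemma \ref{Lstr} (i) and (iii), the kernel $g_{1/\Delta}(x,y)$ of $\hat\nu_n$ is then at least $\kappa/4$ for $|y-x|\le\kappa/4$.
Its integral with respect to $\hat\nu_n(dy)$ is at most $\Delta$, so
\[
\hat\nu_n([x-\kappa/4,x+\kappa/4])\le4\Delta/\kappa .
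\]
Every subinterval of $[a,b]$ of length $\kappa/4$ thus has mass at most $4\Delta/\kappa$, and $\sup_n\hat\nu_n([a,b])<\infty$.

Consequently every subsequence of $\hat\nu_n$ has a further subsequence converging vaguely to a Radon measure $\nu_*$.
Along it, $c_{\hat\nu_n}\to c_{\nu_*}$ uniformly by Lemma \ref{Lstr} (iv), and each point of $\supp\nu_*$ is a limit of points of $\supp\hat\nu_n$.
So \eqref{approx} gives $c_{\nu_*}\le c_\nu$, with equality on $\supp\nu_*$.
By Lemma \ref{Luniq}, $\nu_*=\nu$.

Hence $\hat\nu_n\to\nu$ vaguely.
As $\nu$ has no atoms, $\hat\nu_n((a,b])\to\nu((a,b])$ uniformly for $a<b$ in compact subsets of $(0,1)$.
Theorem \ref{Test} now follows from
\[
\hat s_n((x,y])=\hat\nu_n((F_n(x),F_n(y)]),\qquad s((x,y])=\nu((F(x),F(y)])
\]
and the uniform convergence of $F_n$ to $F$.
\qed

\end{document}
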